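# A cubic dimension barrier for the Byzantine-robust one-step estimator in Gaussian least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust One-Step Estimator (ROSE) of Wang, Zhu and Zhu corrects an initial value by a Newton step built from variance-reduced medians of $m$ local gradients, each based on $n$ observations. Its normal limit is asserted for every sufficiently accurate initial estimator, and requires $N=mn$ to exceed $p^{7/2}$ in dimension $p$. We determine how far this requirement can be relaxed in least squares with standard Gaussian design and noise. We assume $N^\eta\le p\le\min(n^{3/2},N^{-\eta}m)$ for some $\eta>0$, and take the scale of the gradient as known when $p>n$. Up to logarithmic factors, the normal limit holds for every initial estimator with rate $\sqrt{p/N}$ if and only if $p^3\ll N$. The lower bound needs no Byzantine machine, and no choice of Hessian matrix made independently of the initial value removes it. We also show that further steps can do harm. Suppose that $p^2\ge N^{1+\eta}$ and that the iteration starts at the true parameter with the exact Hessian. Then one step tolerates a Byzantine machine, but one such machine that knows the data and lies once destroys the normal limit after a bounded number of steps.

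*Keywords:* Distributed inference; Byzantine-robustness; one-step estimator; diverging dimension; lower bound.

## 1 Introduction

In distributed estimation, a central processor combines statistics computed on many machines. If some machines are Byzantine, meaning that they may send arbitrary messages, averages must be replaced by robust summaries. Yin et al. (2018) use the coordinate-wise median of the local gradients. Tu et al. (2021) raise its efficiency by a composite quantile correction. Wang, Zhu and Zhu (2023), hereafter WZZ, call the corrected median VRMOL and apply it to the local estimators, gradients and Hessians in a single Newton step. The result is ROSE.

A one-step method is attractive because only the rate of its initial estimator matters. WZZ state this property in their Theorem 2 and the remark after it. Ignoring logarithms, their conditions require $N$ to be at least of order $p^{7/2}$, compared with $p^5$ for Tu et al. (2021). Among the cases they leave open are $m\gg n$, $p/n\to c>0$, and $p>n$ with $p^3=o(N)$. This paper asks where the property ends.

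The closest earlier results concern non-smooth estimating equations. The exponent $3/4$ in the remainder of a sample quantile is due to Bahadur (1966) and Kiefer (1967). Jurečková and Sen (1990) study the effect of the initial estimator in fixed dimension. Welsh (1989) and He and Shao (2000) show that $p^3\ll N$ suffices, up to logarithms, for regression estimators with discontinuous scores. We know of no lower bound showing that such a condition is necessary for a median-aggregated one-step estimator. Attacks that exploit high dimension appear in Baruch et al. (2019) and Hoang (2024), where false inputs act throughout training. The attack given here uses one false message, whose direct effect is negligible.

### 1.1 Our contributions

All results concern Gaussian least squares under the assumptions in Section 5.

First, if $p^3\ll N$ up to logarithms, the ROSE update is asymptotically normal for every initial estimator with rate $\sqrt{p/N}$. The Byzantine fraction may be $o(1/\sqrt{pm})$, as in WZZ. The result allows $m\gg n$ and, with known scales, $p>n$.

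Second, this is sharp. When $p^3\ge N$, some initial estimator with the same rate produces an error of $(p^3/N)^{1/4}$ standard deviations, up to logarithms. Thus the exponent $7/2$ can be lowered to $3$ in this model, and no further.

Third, when $p\ge N^\eta n$, a single Byzantine machine can itself supply a bad initial value to the next step. We give a lower bound for its influence after any fixed number of steps.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The assumptions are collected in Section 5, and all proofs are in the Supplementary Material that follows it.

### 1.2 Notations

Write $\lambda=\log N$, $\gamma=p/n$, $r=\sqrt{p/N}$ and $\mathbb B=\{\delta\in\mathbb R^p:\|\delta\|\le\lambda r\}$. Norms are Euclidean or spectral. Constants $c,C>0$ do not depend on $m,n,p$, and $a\lesssim b$ means $a\le\lambda^Cb$ for large $N$. "With high probability" (w.h.p.) means with probability tending to one.

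A statement holds *for most $v$* if it holds for every deterministic choice of $v$ from a set of unit vectors whose uniform measure tends to one. The standard normal distribution function and density are $\Phi$ and $\phi$. For $y\in\mathbb R^m$, $F_y$ is the empirical distribution function of its entries and $\mu(y)$ is their median.

## 2 The ROSE update in least squares

### 2.1 Definition

Machine $j$ holds $X_j\in\mathbb R^{n\times p}$ and responses $X_j\theta^*+\varepsilon_j$. Its gradient at $\theta^*+\delta$, multiplied by $\sqrt n$, is
$$Z_j(\delta)=n^{-1/2}X_j^\top(X_j\delta-\varepsilon_j).$$

Fix $K\ge1$. Put $\kappa_k=k/(K+1)$, $\Delta_k=\Phi^{-1}(\kappa_k)$ and $c_K=\sum_k\phi(\Delta_k)$. The VRMOL rule with scale $s$ is
$$T_s(y)=\mu(y)-\frac{s}{c_K}\sum_{k=1}^K\{F_y(\mu(y)+s\Delta_k)-\kappa_k\}.$$
It is translation equivariant, and for $K=1$ it is essentially the median. Its asymptotic variance factor is $D_K=c_K^{-2}\sum_{k,k'}\{\min(\kappa_k,\kappa_{k'})-\kappa_k\kappa_{k'}\}$.

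The aggregated gradient has coordinates
$$G_l(\delta)=n^{-1/2}\,T_{s_l(\delta)}\big(Z_{1l}(\delta),\dots,Z_{ml}(\delta)\big),$$
with scales $s_l(\delta)$ as in Assumption 3. We write $\tilde G$ for the same quantity when a fraction $\alpha$ of the messages is replaced by Byzantine machines. As in Yin et al. (2018), these machines may know all the data.

From the initial value $\theta^*+\delta$, the one-step estimator $\hat\theta$ has error
$$\hat\theta-\theta^*=\mathcal E(\delta):=\delta-P\,\tilde G(\delta).\tag{1}$$
In ROSE, $P$ is the inverse of the entrywise VRMOL aggregate of the local Hessians $X_j^\top X_j/n$, with scales estimated on a non-Byzantine machine. In least squares, $P$ does not depend on $\delta$.

### 2.2 Motivation

If gradients and Hessians are averaged, (1) returns the pooled least squares estimator from every initial value. Any dependence on $\delta$ is therefore caused by robust aggregation.

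Here is a heuristic for its size. A move of length $\tau$ perturbs each $Z_{jl}$ by about $\tau$, beyond a common shift. About $m\tau$ machines then cross each threshold, in random directions. This changes $T_s$ by about $\sqrt{\tau/m}$, and $G$ by about $r\sqrt\tau$ in norm. A typical contrast sees only a fraction $p^{-1/2}$ of the change. However, a ball contains exponentially many separated initial values, and one of them aligns the change with the contrast. Taking $\tau=r$ gives $r^{3/2}$, which exceeds $N^{-1/2}$ exactly when $p^3>N$.

## 3 Theoretical results

### 3.1 Asymptotic normality

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\alpha=o(1/\sqrt{pm})$.*

*(1) W.h.p., simultaneously for all $\delta\in\mathbb B$ and all Byzantine messages,*
$$\sqrt N\,\|\tilde G(\delta)-\delta-G(0)\|\le\lambda^C\Big\{\Big(\frac{p^3}{N}\Big)^{1/4}+\sqrt{\frac pm}+\frac{\sqrt p}{n}\Big\}+C\alpha\sqrt{pm}.$$

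*(2) Let $P$ be the identity or the matrix used by ROSE. There is a constant $C$ such that, if $p^3\lambda^C\le N$, then*
$$\sqrt N\,v^\top(\hat\theta-\theta^*)\xrightarrow{d}\mathbf N(0,D_K)$$
*for every initial estimator with error $O_p(r)$, every attack and every deterministic unit vector $v$.*

**Remark 1.** The conditions $pm\log n=o(n)$ and $p^2\sqrt m\log^{3/2}n=o(n)$ of WZZ are not needed here. On the other hand, their theorem covers general losses and a possibly larger ball of initial values.

### 3.2 Lower bound

**Theorem 2.** *Suppose Assumptions 1–3 hold, no machine is Byzantine, and $p^3\ge N$. Let $P$ be any $p\times p$ matrix, which may depend on all the data but not on $\delta$ or $v$. Then, for most $v$, w.h.p.*
$$\sup_{\|\delta\|\le r}\sqrt N\,|v^\top\mathcal E(\delta)|\ge\lambda^{-C}\Big(\frac{p^3}{N}\Big)^{1/4}.$$
*In particular, if $p^3\ge N\lambda^{C'}$ for a sufficiently large $C'$, then for most $v$ there is an initial estimator with error at most $\sqrt{p/N}$ for which $\sqrt N|v^\top(\hat\theta-\theta^*)|\to\infty$ in probability.*

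**Remark 2.** The model satisfies the distributional assumptions of Theorem 2 of WZZ. Hence no version of that theorem which asks only for a rate from the initial estimator can pass $p^3\asymp N$ by more than logarithms, in the range of Assumption 2. The bound covers the VRMOL Hessian, the central processor's Hessian, the pooled Hessian and the population Hessian.

### 3.3 Repeating the step

One might try to remove the dependence on the initial value by taking more steps. Consider a favourable version, which has the exact Hessian and starts at the truth:
$$\theta_0=\theta^*,\qquad\theta_{i+1}=\theta_i-\tilde G(\theta_i-\theta^*).$$

**Theorem 3.** *Suppose Assumptions 1, 2 and 3(a) hold and $p\ge N^\eta n$. Fix $q\ge1$. For most $v$, the following statements hold.*

*(1) If no machine is Byzantine, then $\sqrt N\,v^\top(\theta_q-\theta^*)\xrightarrow{d}\mathbf N(0,D_K)$.*

*(2) If one machine is Byzantine, then $\theta_1$ has this limit under every attack.*

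*(3) One Byzantine machine, sending a false message in the first round only, can ensure that w.h.p.*
$$\sqrt N\,|v^\top(\theta_q-\theta^*)|\ge\lambda^{-10}\,\frac{p}{\sqrt N}\Big(\frac np\Big)^{2^{-q}}.$$

**Remark 3.** If $p^2\ge N^{1+\eta}$, then $p\ge N^\eta n$ holds automatically, and the last bound diverges for some fixed $q$. For example, take $p=\lfloor n^{3/2}\rfloor$ and $m\asymp n^{8/5}$. One Byzantine machine satisfies $\alpha=o(1/\sqrt{pm})$, and one step gives valid inference. After two steps the error can be $n^{3/40}$ standard deviations, up to logarithms.

## 4 Discussions

The boundary $p^3\asymp N$, which WZZ mention when listing open cases, is where the one-step update begins to depend on its initial value in this model. The lower bound concerns median-type aggregation. It does not exclude better results from smoother aggregation rules.

The bad initial value in Theorem 2 depends on the data and on $v$. We do not claim that the particular initial estimator proposed by WZZ is bad. The attack in Theorem 3 searches exponentially many messages, and we have no matching upper bound for $q\ge2$. Efficient attacks, exact logarithmic factors and the case $m\le p$ remain open.

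## 5 Assumptions

**Assumption 1** (Model). The entries of all $X_j$ and $\varepsilon_j$ are independent standard normal variables. The number $m$ is odd and $K$ is fixed.

**Assumption 2** (Growth). For some fixed $\eta>0$, $N^\eta\le p\le\min(n^{3/2},N^{-\eta}m)$.

**Assumption 3** (Scales). One of the following holds.

- (a) $s_l\equiv1$, which is the true scale at $\theta^*$.
- (b) $p\le n$, machine 1 is not Byzantine, and $s_l(\delta)$ is the empirical standard deviation of the $l$-th coordinate of its $n$ individual gradients, as in Algorithm 1 of WZZ.

**Remark 4.** WZZ also require $p\ll m$, and $\alpha=o(1/\sqrt{pm})$ forces this as soon as one machine is Byzantine. Assumption 2 gives $\gamma^3\le p\le m$. Since $r^2=\gamma/m$, it follows that
$$r\le m^{-1/3},\qquad r\sqrt\gamma\le m^{-1/6},\qquad r\gamma\le1,\qquad\gamma^2\le mr.\tag{2}$$

## Supplementary Material

### S1 Preliminaries

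Besides standard concentration inequalities and the Berry–Esseen theorem, we use three published results.

**(F)** (Finner, 1992.) Let $f_l\ge0$ be functions of independent variables, each variable entering at most two of them. Then $\mathbb E\prod_l f_l\le\prod_l(\mathbb Ef_l^2)^{1/2}$.

This applies when $f_l$ is a function of column $l$ of a matrix with independent normal rows of covariance $I-aa^\top$, where $\|a\|\le1$. Indeed, with $\mathbf e_l$ the standard basis,
$$I-aa^\top=(1-\|a\|^2)I+\sum_{l<k}(a_k\mathbf e_l-a_l\mathbf e_k)(a_k\mathbf e_l-a_l\mathbf e_k)^\top.$$

**(BT)** (Bercu and Touati, 2008.) For independent, centred, square-integrable $\xi_j$,
$$\mathbb P\Big\{\Big|\sum_j\xi_j\Big|\ge x,\ \sum_j(\xi_j^2+\mathbb E\xi_j^2)\le V\Big\}\le2e^{-x^2/(2V)}.$$

**(S)** (Sudakov's inequality; Ledoux and Talagrand, 1991.) If the points of a finite set $\mathcal S$ are at least $\rho$ apart and $g$ is standard normal, then $\mathbb E\max_{x\in\mathcal S}g^\top x\ge c\rho\sqrt{\log|\mathcal S|}$.

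Put $L=\lambda^4$, and let $c_0>0$ be a small constant depending on $K$. For $E\subset\{1,\dots,m\}$, call $y\in\mathbb R^m$ **$E$-regular** if both of the following hold.

- Every interval $I$ contains at most $2m|I|+L$ entries.
- Every interval $I\subset[\mu(y)-2\Delta_K-2,\ \mu(y)+2\Delta_K+2]$ contains at least $c_0m|I|-L$ entries with index outside $E$.

*Regular* means $\emptyset$-regular.

**Lemma 1.** *Let $s\in[1/2,2]$.*

*(a) Let $F$ be symmetric about zero, with density at most $C$ everywhere and at least $c$ on $[-1,1]$. If $D=\|F_y-F\|_\infty=o(1)$, then $|\mu(y)|+|T_s(y)|=O(D)$.*

*(b) If $y$ is regular and $D=\|F_{y'}-F_y\|_\infty=o(1)$, then $|T_s(y')-T_s(y)|\le C(D+L/m)$.*

*Proof.* (a) We have $|F(\mu(y))-1/2|\le D$, which bounds $\mu(y)$. Symmetry gives $\sum_kF(s\Delta_k)=K/2=\sum_k\kappa_k$, so the correction term is $O(D+|\mu(y)|)$.

(b) At most $mD$ entries of $y$ lie strictly between the two medians. The lower regularity bound gives $|\mu(y')-\mu(y)|\le C(D+L/m)$. The upper regularity bound then controls each term of the correction. ∎

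Write $y_{jl}=Z_{jl}(0)$ and $y_l=(y_{jl})_{j\le m}$. For fixed $l$, these entries are i.i.d. with the law $F$ of $(\chi_n^2/n)^{1/2}\mathbf N(0,1)$. This law is symmetric, and its density is uniformly Lipschitz and within $O(n^{-1/2})$ of $\phi$. By Bernstein's inequality on a grid of quantiles, w.h.p., for all $l$ and all intervals $I$,
$$|F_{y_l}(I)-F(I)|\le C\sqrt{\lambda F(I)/m}+C\lambda/m.\tag{3}$$
In particular, every $y_l$ is regular.

Under Assumption 3(b), the triangle inequality for standard deviations gives
$$|s_l(\delta)-s_l(0)|\le\max_i|(X_1)_{il}|\,\|X_1\delta\|/\sqrt n.$$
So in both cases of Assumption 3, w.h.p., for all $l$ and $\delta\in\mathbb B$,
$$|s_l(0)-1|\lesssim n^{-1/2},\qquad|s_l(\delta)-s_l(0)|\lesssim r.\tag{4}$$
Lemma 1(a) now gives $|\mu(y_l)|\le C\sqrt{\lambda/m}$ and $\|G(0)\|\le C\sqrt\lambda\,r$.

With $\mu=\mu(y_l)$, the sum in the definition of $T_s(y_l)$ equals
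$$\sum_k\{F(\mu+s\Delta_k)-F(s\Delta_k)\}+\sum_k(F_{y_l}-F)(\mu+s\Delta_k).$$
The first part is $C|\mu|$-Lipschitz in $s$, and at $s=1$ it equals $c_K\mu+O(|\mu|n^{-1/2}+\mu^2)$. The second part and its increments are controlled by (3). Hence, w.h.p., for all $l$ and $s,s'\in[1/2,2]$,
$$|T_s(y_l)-T_{s'}(y_l)|\lesssim\sqrt{|s-s'|/m}+1/m,\tag{5}$$
$$\Big|T_1(y_l)+c_K^{-1}\sum_k\{F_{y_l}(\Delta_k)-\kappa_k\}\Big|\lesssim m^{-3/4}+N^{-1/2}.\tag{6}$$

### S2 Proof of Theorem 1

Put $u_j=\sqrt n\,(X_j^\top X_j/n-I)\delta$, so that $Z_{jl}(\delta)=\sqrt n\,\delta_l+y_{jl}+u_{jl}$. Define
$$d_{jl}(t)=\mathbb I(y_{jl}+u_{jl}\le t)-\mathbb I(y_{jl}\le t),\qquad\Gamma_l(\delta)=\sup_t\Big|\sum_jd_{jl}(t)\Big|.$$

**Lemma 2.** *W.h.p., $\sup_{\delta\in\mathbb B}\sum_l\Gamma_l(\delta)^2\lesssim p(1+mr)+mp/n^2$.*

*Proof.* Work on the event that all $y_l$ are regular and all entries of $X_j$ and $\varepsilon_j$ are at most $\lambda$ in absolute value. Moving $\delta$ by $N^{-5}$ moves each $u_{jl}$ by at most $1/m$. By monotonicity and regularity, we may restrict $\delta$ to an $N^{-5}$-net, and $t$ to a grid of mesh $1/m$ in $[-N^2,N^2]$, at a cost of $O(L)$ in each $\Gamma_l$.

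The net has at most $e^{6p\lambda}$ points. It therefore suffices to fix $\delta=\tau e$, with $\|e\|=1$ and $\tau\le\lambda r$, and to prove each bound below outside an event of probability $O(e^{-p\lambda^2})$.

Let $w_j=X_je$, and let $\mathcal G$ be generated by all $w_j$ and $\varepsilon_j$. Put
$$a_j=w_j^\top\varepsilon_j/\sqrt n,\qquad b_j=(\|w_j\|^2-n)/\sqrt n.$$
Given $\mathcal G$, the rows of the design are independent normal vectors with covariance $I-ee^\top$. Moreover,
$$u_j=\tau\big(b_je+n^{-1/2}\|w_j\|\zeta_j\big),\qquad\zeta_j\sim\mathbf N(0,I-ee^\top).$$

Call $j$ *good* if $\|w_j\|^2\le2n$ and $n/2\le\|\varepsilon_j\|^2\le2n$. After multiplication by the indicator of this event, $a_j$ and $b_j$ have bounded sub-Gaussian norms.

*Step 1: machines that are not good.* There are at least $k$ of them with probability at most $(me^{-cn})^k$. Their number is therefore $\lesssim1+\gamma$. By (2), their contribution to $\sum_l\Gamma_l^2$ is $\lesssim p(1+mr)$.

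*Step 2: large displacements.* Put $h=\lambda^3r$. For good $j$,
$$(|u_{jl}|-h/2)_+\le\tau|e_l|(|b_j|-\lambda)_++2\tau(|\zeta_{jl}|-\lambda)_+.$$
We have $\mathbb E\exp\{c(|b_j|-\lambda)_+^2\mathbb I(j\text{ good})\}\le1+1/N$, so $\sum_{j\text{ good}}(|b_j|-\lambda)_+^2\lesssim p$. The function $\{\sum_{j,l}(|\zeta_{jl}|-\lambda)_+^2\}^{1/2}$ is 1-Lipschitz and has mean at most one, so its square is also $\lesssim p$. Consequently,
$$\sum_{j\text{ good}}\sum_l|u_{jl}|\,\mathbb I(|u_{jl}|>h)\le\frac4h\sum_{j\text{ good}}\sum_l(|u_{jl}|-h/2)_+^2\lesssim pr.$$

Fix $l$ and $t$. Suppose that $k\ge4L$ good machines have $|u_{jl}|>h$ and $d_{jl}(t)\ne0$. By regularity, at least half of them satisfy $|u_{jl}|\ge|y_{jl}-t|\ge k/(16m)$. Thus
$$k^2\le32m\sum_{j\text{ good}}|u_{jl}|\,\mathbb I(|u_{jl}|>h).$$
Summing over $l$, the contribution of large displacements is $\lesssim p(1+mr)$.

*Step 3: conditional fluctuations.* It remains to treat $d'_{jl}=d_{jl}\,\mathbb I(j\text{ good},\,|u_{jl}|\le h)$. This vanishes unless $|y_{jl}-t|\le h$, so $\sum_jd_{jl}'^{\,2}\le4mh+L$ when $y_l$ is regular.

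Consider the coordinates with $e_l^2\le1/2$, and put $\beta_{jl}=\mathbb E(d'_{jl}\mid\mathcal G)$. For good $j$, the conditional density of $y_{jl}$ is bounded, so $\mathbb E(d_{jl}'^{\,2}\mid\mathcal G)\le Ch$. Let
$$Q_l=\mathbb I(y_l\text{ regular})\max_t\Big|\sum_j(d'_{jl}-\beta_{jl})\Big|,\qquad V=C(mh+L).$$
By (BT) and a sum over the grid, $\mathbb E\{\exp(Q_l^2/(4V))\mid\mathcal G\}\le N^4$. Given $\mathcal G$, $Q_l$ is a function of column $l$ of the design. Hence (F) gives $\mathbb E\exp\{\sum_lQ_l^2/(8V)\}\le N^{2p}$, and so $\sum_lQ_l^2\lesssim p(1+mr)$.

At most one coordinate has $e_l^2>1/2$. For it, (BT) without conditioning gives $\max_t|\sum_j(d'_{jl}-\mathbb Ed'_{jl})|^2\lesssim p(1+mr)$.

*Step 4: conditional means.* For $e_l^2\le1/2$, we claim that
$$|\beta_{jl}|\lesssim r\big(|e_lb_j|+|a_j|/\sqrt n+r\big)\,\mathbb I(j\text{ good}).$$
If $|e_lb_j|>1$, this follows from $|\beta_{jl}|\le Ch$. Otherwise, for good $j$, $\mathbb P(|u_{jl}|>h\mid\mathcal G)\le N^{-2}$. The conditional laws of $y_{jl}$ and $y_{jl}+u_{jl}$ are normal, with variances bounded above and below. Their means differ by $\tau e_lb_j$ and their variances by $O(\tau|a_j|/\sqrt n+\tau^2)$. Comparing their distribution functions proves the claim.

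The $\beta_{jl}$ are independent over $j$. The sub-Gaussian tail bound gives, for all these $l$ and all grid points $t$,
$$\Big|\sum_j(\beta_{jl}-\mathbb E\beta_{jl})\Big|\lesssim\sqrt{mp}\;r\,(|e_l|+n^{-1/2}+r).$$
The sum of squares over $l$ is $\lesssim mpr^2(1+\gamma+pr^2)\lesssim mpr$, by (2) and $pr^2\le\gamma$.

*Step 5: expectations.* We have $\mathbb Ed'_{jl}=\mathbb Ed_{jl}+O(N^{-2})$. Let $n\omega^2$ be the squared norm of column $l$ of $X_j$. Given $X_j$, $y_{jl}$ is $\mathbf N(0,\omega^2)$. Taylor's formula gives
$$\mathbb Ed_{jl}(t)=-\mathbb E\{u_{jl}\,\omega^{-1}\phi(t/\omega)\}+O(\tau^2).$$
Now $\mathbb E(u_{jl}\mid\omega)=\sqrt n(\omega^2-1)\delta_l$ has mean zero, and $|\omega^{-1}\phi(t/\omega)-\phi(t)|\le C|\omega^{-1}-1|$. Thus $|\mathbb Ed_{jl}(t)|\le C(|\delta_l|/\sqrt n+\tau^2)$. The contribution to $\sum_l\Gamma_l^2$ is
$$\lesssim m^2r^2/n+pm^2r^4=mp/n^2+p\gamma^2.$$
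Together with (2), this completes the proof. ∎

**Proof of Theorem 1(1).** Remove the common shift $\sqrt n\,\delta_l$ from the messages in coordinate $l$. Their empirical distribution function is then within $\Gamma_l/m+\alpha$ of $F_{y_l}$, and this is $o(1)$ by Lemma 2. Lemma 1(b), (4) and (5) give
$$\sqrt n\,|\tilde G_l(\delta)-\delta_l-G_l(0)|\le C(\Gamma_l/m+\alpha)+\lambda^C\big(\sqrt{r/m}+1/m\big).$$
Square this, multiply by $m$ and sum over $l$. The result follows from Lemma 2 and $pr=(p^3/N)^{1/2}$.

**Proof of Theorem 1(2).** Apply Lemma 1(a) to the entries of $\sqrt n(X_j^\top X_j/n-I)$. The off-diagonal entries have law $F$. The diagonal entries have a law within $O(n^{-1/2})$ of $\mathbf N(0,2)$ in Kolmogorov distance. All estimated scales lie in $[1/2,2]$ w.h.p., and $\alpha\le m^{-1/2}$. The aggregated Hessian therefore has errors $\lesssim N^{-1/2}$ off the diagonal and $\lesssim N^{-1/2}+1/n$ on it. Hence $\|P-I\|\lesssim p/\sqrt N+1/n$.

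By part (1), $\|\tilde G(\delta)\|\lesssim r$ on $\mathbb B$. Also,
$$\mathcal E(\delta)+G(0)=(I-P)\tilde G(\delta)-\{\tilde G(\delta)-\delta-G(0)\}.$$
After multiplication by $\sqrt N$, the first term has norm $\lesssim(p^3/N)^{1/2}+\sqrt p/n$, and the second is bounded by part (1). Thus $\sup_{\mathbb B}\sqrt N\|\mathcal E(\delta)+G(0)\|=o_p(1)$.

By (4)–(6), $\sqrt NG_l(0)=\xi_l+R_l$, where $\max_l|R_l|=o_p(1)$ and
$$\xi_l=-\frac1{c_K\sqrt m}\sum_j\sum_k\{\mathbb I(y_{jl}\le\Delta_k)-\kappa_k\}.$$
Given the $\varepsilon_j$, all the $y_{jl}$ are independent centred normal variables, and w.h.p. their variances tend uniformly to one. Lindeberg's theorem gives $\sum_lv_l\xi_l\xrightarrow{d}\mathbf N(0,D_K)$.

Split $R_l$ into its odd and even parts under a change of sign of column $l$ of the design. This change reverses $\xi_l$ and preserves $s_l(0)$. For $y$ with distinct entries, $|T_s(y)+T_s(-y)|\le C/m$. The even parts therefore contribute $O(\sqrt{p/m})$ to $\sum_lv_lR_l$. The odd parts are conditionally independent, symmetric and uniformly $o_p(1)$. Conditioning on their absolute values shows that they contribute $o_p(1)$. ∎

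### S3 Separation of aggregated gradients

In this section no machine is Byzantine. The aim is Lemma 5, which makes the heuristic $\tau\mapsto r\sqrt\tau$ rigorous for adaptively chosen points.

**Lemma 3.** *W.h.p., for every $\delta\in\mathbb B$ and every $E$ with $|E|\le p$, the vector $(Z_{jl}(\delta))_{j\le m}$ is $E$-regular for all but at most $p/\lambda$ coordinates $l$.*

*Proof.* W.h.p., $\|X_j\|\le2(\sqrt n+\sqrt p)$ and $\|\varepsilon_j\|^2=n(1+o(1))$ uniformly in $j$. By (2), the residuals then satisfy $\|X_j\delta-\varepsilon_j\|^2=n(1+o(1))$ uniformly in $j$ and $\delta\in\mathbb B$.

Fix $\delta$ and $E$, and condition on residual vectors of such lengths. The rows of the design are independent normal vectors with covariance $I-\delta\delta^\top/(1+\|\delta\|^2)$. For fixed $l$, the $Z_{jl}(\delta)$ are independent normal variables with means $\sqrt n\,\delta_l(1+o(1))$ and variances $1+o(1)$.

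All but $n\|\delta\|^2\le\lambda^2p/m$ coordinates have $\sqrt n|\delta_l|\le1$. For such a coordinate, the densities are at most $1/2$ and are bounded below on bounded sets. The median lies in $[-3,3]$ with probability at least $1-e^{-cm}$. Apply Bernstein's inequality on a grid of intervals. With probability at least $1-e^{-cL}$, the vector is $E$-regular and remains so when each entry is moved by at most $1/m$.

By (F), the probability that at least $p/(2\lambda)$ of these coordinates fail is at most $2^pe^{-cp\lambda^3}$. A union bound over an $N^{-5}$-net and over the at most $(m+1)^p$ sets $E$ finishes the proof. ∎

**Lemma 4.** *Let $y_j$ be deterministic for $j\in E$. Let the other $y_j$ be independent normal variables with arbitrary means and variance $\sigma^2$, where $\lambda^{14}/m\le\sigma\le\lambda^{-2}$. For large $N$, every $s\in[1/2,2]$ and every $z\in\mathbb R$,*
$$\mathbb P\big\{y\text{ is }E\text{-regular},\ |T_s(y)-z|\le\lambda^{-3}\sqrt{\sigma/m}\big\}\le1/\lambda.$$

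*Proof.* Fix a threshold $t$ and a set $J$ of indices outside $E$. Put
$$S=\#\{j\in J:y_j\le t\},\qquad S'=\#\{j\in J:|y_j-t|\le\sigma/\lambda\}.$$
The bound $1-\Phi(x)\ge\phi(x)/(1+x)$ for $x\ge0$ implies, for all real $x$,
$$\Phi(x+1/\lambda)-\Phi(x-1/\lambda)\le C\Phi(x)\{1-\Phi(x)\}+N^{-2}.$$
To see this, treat $|x|\le\lambda$ and $|x|>\lambda$ separately. Hence $\mathbb ES'\le CV$, where $V=1+\operatorname{Var}S$. By Markov's inequality and the Berry–Esseen theorem, for any interval $I$ and any $Q>0$,
$$\mathbb P(S\in I,\ S'\ge Q)\le C\min\Big\{\frac VQ,\frac{|I|+1}{\sqrt V}\Big\}\le C\Big\{\frac{(|I|+1)^2}{Q}\Big\}^{1/3}.\tag{7}$$

Put $w=\lambda^{-3}\sqrt{\sigma/m}$. We apply (7) with $Q=c_0m\sigma/\lambda$ and $|I|\le C(mw+L)$, for which its right side is $O(\lambda^{-5/3})$.

If $K=1$, take $t=z$ and $J=E^c$. The event in the lemma implies $|\mu(y)-z|\le w+CL/m$. Regularity then gives $|mF_y(z)-m/2|\le C(mw+L)$ and $S'\ge Q$, as required.

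If $K\ge2$, let $\mu_0$ be the median of the $\mathbb Ey_j$, and put
$$J=\{j\notin E:|\mathbb Ey_j-\mu_0-s\Delta_K|\le3\sigma\lambda\}.$$
Condition on the entries outside $J$. Let $\mu$ be the median obtained by setting the entries in $J$ to $+\infty$, and take $t=\mu+s\Delta_K$.

Outside an event of probability $1/N$, all $|y_j-\mathbb Ey_j|\le\sigma\lambda=o(1)$. In that case $\mu(y)=\mu$, and the entries in $J$ exceed the first $K-1$ thresholds. So $T_s(y)$ equals a conditionally fixed number minus $sS/(mc_K)$. Also, every $j\notin E$ with $|y_j-t|\le\sigma/\lambda$ belongs to $J$, so regularity gives $S'\ge Q$. Again (7) applies. ∎

We next reveal the data sequentially. The conditioning argument is that of Braverman et al. (2020) for Wishart matrices, and we include its short derivation.

Let $W_j=[X_j,\varepsilon_j]^\top[X_j,\varepsilon_j]$. To *query* $\delta$ is to reveal $W_j(\delta^\top,-1)^\top$ for all $j\ge2$. At the outset we reveal the data of machine 1 and any auxiliary randomness, and we query $0$. A query of $\delta$ then determines $G(\delta)$.

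Suppose that the queries so far span $U\subset\mathbb R^p$. Conditionally, each $W_j$ is a known matrix plus $Y_j^\top Y_j$ in its leading $p\times p$ block. Here the $Y_j$ are independent, and each has $n-1-\dim U$ independent standard normal rows in $U^\perp$.

This follows by induction, with the initial query handled in the same way. For a new unit direction $e\perp U$, rotate the rows of $Y_j$ so that $Y_je$ is $\chi_j:=\|Y_je\|$ times the first basis vector. The first row becomes $\chi_je+\zeta_j$. Here $\zeta_j$ and the other rows are independent standard normal vectors in $(U+\mathbb Re)^\perp$, independent of $\chi_j$. The query reveals
$$Y_j^\top Y_je=\chi_j(\chi_je+\zeta_j),\tag{8}$$
which determines the first row and leaves the others untouched.

Let $\Omega$ be the event that the conclusion of Lemma 3 holds and that, throughout $\mathbb B$, $\|G\|\le1$ and all scales lie in $[1/2,2]$. By Theorem 1(1) and (4), $\mathbb P(\Omega)\to1$.

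**Lemma 5.** *Fix $d$, and let $\lambda^{15}/m\le\tau\le\lambda^{-2}$. Let $\mathcal F$ be the information after at most $d$ further adaptive queries, with span $U$. Let $\delta\in\mathbb B$ and a subspace $H$ of dimension at most $d$ be $\mathcal F$-measurable. On $\{\operatorname{dist}(\delta,U)\ge\tau\}$, for large $N$,*
$$\mathbb P\big\{\Omega,\ \operatorname{dist}(G(\delta),H)\le\lambda^{-4}r\sqrt\tau\ \big|\ \mathcal F\big\}\le e^{-3p}.$$

*Proof.* Condition also on the $\chi_j$ in (8) for the query $\delta$. Put $E=\{1\}\cup\{j:\chi_j^2<n/2\}$. We have $|E|\le p$ except with probability $(me^{-cn})^p\le e^{-4p}$.

Let $\Pi$ be the projection onto $U+\mathbb R\delta$. Let $A$ index its $\lfloor p/(2d+2)\rfloor$ smallest diagonal entries. These sum to at most $1/2$, so $(I-\Pi)_{AA}\succeq I/2$.

By (8), the vectors $(Z_{jl}(\delta))_{l\in A}$, for $j\notin E$, are independent normal vectors with covariance at least $\tau^2I/4$. Write each as $(\tau/2)g_j$ plus an independent remainder, with $g_j$ standard normal. Condition on the remainders and on the messages of the machines in $E$. The coordinates in $A$ are now independent, and each has the form in Lemma 4 with $\sigma=\tau/2$. The scales are $\mathcal F$-measurable.

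Put $\rho=\lambda^{-4}r\sqrt\tau$. Choose a $\rho$-net of the unit ball of $H$ with at most $N^{2d}$ points. The event in the lemma implies $\|G(\delta)-z\|\le2\rho$ for some net point $z$. Then at most $8p/\lambda^2$ coordinates satisfy
$$\sqrt n\,|G_l(\delta)-z_l|>\lambda^{-3}\sqrt{\tau/(2m)}.$$
On $\Omega$, at most $p/\lambda$ coordinates fail to be $E$-regular. So the event of Lemma 4 occurs for at least half of $A$. Summing over the net, this has probability at most $N^{2d}\,2^{|A|}\lambda^{-|A|/2}\le e^{-4p}$. ∎

**Lemma 6.** *Let $\mathcal S\subset\mathbb R^p$ be a finite set of points at least $\rho$ apart, with $\log|\mathcal S|\ge p/(2\lambda)$. If $v$ is uniform on the sphere, then $\max_{x\in\mathcal S}|v^\top x|\ge\rho/\lambda^2$ w.h.p., uniformly in $\mathcal S$.*

*Proof.* Write $v=g/\|g\|$, where $\|g\|\le2\sqrt p$ w.h.p. If some $x\in\mathcal S$ has $\|x\|>\rho\sqrt p/\lambda$, then $\mathbb P(|g^\top x|\le2\rho\sqrt p/\lambda^2)\le2/\lambda$. Otherwise $\max_x|g^\top x|$ has standard deviation at most $\rho\sqrt p/\lambda$, by the Gaussian Poincaré inequality. Its mean is at least $c\rho\sqrt{p/\lambda}$ by (S), so Chebyshev's inequality applies. ∎

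In the next two proofs, $v$ is uniform on the sphere and independent of the data. By Fubini's theorem and Markov's inequality, a conclusion that holds w.h.p. jointly then holds for most deterministic $v$.

### S4 Proof of Theorem 2

Put $M(\delta)=G(\delta)-\delta-G(0)$. Since $p^3\ge N$, Theorem 1(1) gives $\sup_{\mathbb B}\|M\|\le\lambda^{C_1}r^{3/2}$ w.h.p. Set $\Lambda=\lambda^{2C_1+10}$ and $\tau=r/(2\Lambda)$. As $mr=(m/p)\,pr\ge N^\eta$, this $\tau$ is admissible in Lemma 5.

By the usual packing bound on the sphere, choose between $e^{cp}$ and $e^p$ deterministic points $\delta_i$ of norm $2\tau$, each at distance at least $\tau$ from the line spanned by any other. For a pair $i\ne i'$, query $\delta_i$ and apply Lemma 5 to $\delta_{i'}$ with $H=\operatorname{span}\{\delta_i,\delta_{i'},G(\delta_i)\}$. A union bound gives, w.h.p.,
$$\|M(\delta_i)-M(\delta_{i'})\|\ge\lambda^{-4}r^{3/2}/\sqrt{2\Lambda}\qquad\text{for all }i\ne i'.$$

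Define $z_i=\Lambda M(\delta_i)-M(\Lambda\delta_i)$. These points have norms $\lesssim r^{3/2}$, and their mutual distances are at least
$$\big(\lambda^{-4}\sqrt{\Lambda/2}-2\lambda^{C_1}\big)r^{3/2}\ge r^{3/2}.$$
Because $\mathcal E(\delta)-\mathcal E(0)=(I-P)\delta-PM(\delta)$, the linear terms cancel in
$$Pz_i=\mathcal E(\Lambda\delta_i)-\Lambda\mathcal E(\delta_i)+(\Lambda-1)\mathcal E(0).\tag{9}$$

*Case 1: at most $p/\lambda$ singular values of $P$ are below $1/16$.* Project the $z_i$ onto the corresponding right singular subspace. The projections can be covered by $\exp(Cp\log\lambda/\lambda)=e^{o(p)}$ cells of diameter $r^{3/2}/2$. One cell contains at least $e^{cp/2}$ of them.

For these indices, the components of the $z_i$ orthogonal to the subspace are at least $r^{3/2}/2$ apart. Thus the $Pz_i$ are at least $r^{3/2}/32$ apart. Lemma 6 and (9) give
$$2\Lambda\sup_{\|\delta\|\le r}|v^\top\mathcal E(\delta)|\ge r^{3/2}/(32\lambda^2).$$

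*Case 2: more than $p/\lambda$ singular values are below $1/16$.* Let $\Pi$ project onto the corresponding left singular subspace, so that $\|\Pi P\|\le1/16$. For $\|\delta\|\le r$ we have $\|G(\delta)-G(0)\|\le2r$, and hence
$$\|\Pi\{\mathcal E(\delta)-\mathcal E(0)\}-\Pi\delta\|\le r/8.$$
There are at least $2^{p/\lambda}$ rational points in the ball of radius $r$ whose projections are at least $r/3$ apart. Their images under $\mathcal E$ are at least $r/12$ apart. Lemma 6 gives $\sup_{\|\delta\|\le r}|v^\top\mathcal E(\delta)|\ge r/(12\lambda^2)$, which is larger than the bound in Case 1.

Since $\sqrt N\,r^{3/2}=(p^3/N)^{1/4}$, the first assertion follows. Only a fixed countable set of initial values was used. Choosing the first one that achieves the bound, and $\theta^*$ if there is none, defines the measurable initial value in the second assertion. ∎

### S5 Proof of Theorem 3

Write $\delta_i=\theta_i-\theta^*$. One Byzantine machine corresponds to $\alpha\sqrt{pm}=\sqrt{p/m}\to0$. The bound in Theorem 1(1) is then $o(\sqrt p)$. By induction, w.h.p. and under every attack,
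$$\delta_i\in\mathbb B\quad\text{and}\quad\|\delta_i+G(0)\|=o(r)\qquad(i\ge1).\tag{10}$$

*Part (1).* Without an attack, $\delta_q+G(0)$ is independent of $v$. By (10), its inner product with $v$ is $o_p(r/\sqrt p)=o_p(N^{-1/2})$. The limit of $\sqrt Nv^\top G(0)$ was found in S2, by an argument that did not use $p^3\le N$.

*Part (2).* By Lemma 1(b), $\sqrt N\|\tilde G(0)-G(0)\|\le CL\sqrt{p/m}\to0$ w.h.p.

*Part (3).* Let machine 1 be Byzantine. We first show that, w.h.p., in at least $p/2$ coordinates it has two first-round messages whose outputs under $T_1$ differ by at least $1/(\lambda m)$.

- If $K\ge2$, it can send a very large value or a value just below the last threshold. The median is the same in both cases, and the outputs differ by $1/(mc_K)$.
- If $K=1$, it can send a very large positive or negative value. The outputs differ by the middle spacing of the other $m-1$ entries. The $F$-mass of this spacing has the $\mathrm{Beta}(1,m-1)$ law, so the spacing is below $1/(\lambda m)$ with probability at most $1/\lambda$. Markov's inequality gives the claim.

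A *random strategy* chooses between the two messages by independent fair coins in these coordinates. It is honest in all other coordinates and in all later rounds. Consider two independent random strategies, with trajectories $\delta_i$ and $\delta_i'$. Define
$$U_i=\operatorname{span}\{\delta_1,\dots,\delta_i,\delta_1',\dots,\delta_{i-1}'\},\qquad\tau_i=\lambda^{-8}\gamma^{1-2^{-i}}/m.$$
Then $\tau_{i+1}=\lambda^{-4}r\sqrt{\tau_i}$. Since $\gamma\ge N^\eta$, every $\tau_i$ is admissible in Lemma 5.

We show that $\operatorname{dist}(\delta_i',U_i)\ge\tau_i$ for $i\le q$. Failure events are intersected with $\Omega$, with (10), and with the event that the two messages exist. These three events do not depend on the coins.

For $i=1$, condition on the data and the first strategy. For any fixed $z$, Hoeffding's inequality shows that, except with probability $e^{-p/16}$, at least $p/8$ coordinates of $\delta_1'-z$ have absolute value at least $1/(2\lambda m\sqrt n)$. In that case
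$$\|\delta_1'-z\|\ge\sqrt\gamma/(6\lambda m)\ge2\tau_1.$$
A $\tau_1$-net of the unit ball of $U_1$ has at most $N^2$ points. The failure probability is therefore at most $N^2e^{-p/16}$.

For the induction, reveal the coins and query in the order $\delta_1,\delta_1',\delta_2,\delta_2',\dots$. Just before $\delta_i'$ is queried, the earlier queries span $U_i$. The space $U_{i+1}$ is already known at that time, and it contains $\delta_i'$. Thus
$$\operatorname{dist}(\delta_{i+1}',U_{i+1})=\operatorname{dist}(G(\delta_i'),U_{i+1}).$$
Lemma 5 with $d=2q$ carries the claim from $i$ to $i+1$, with failure probability at most $e^{-3p}$. In particular, $\|\delta_q-\delta_q'\|\ge\tau_q$.

Now draw $\lfloor e^{p/40}\rfloor$ independent strategies. By a union bound over pairs, w.h.p. their endpoints are at least $\tau_q$ apart. By Lemma 6, one endpoint satisfies $|v^\top\delta_q|\ge\tau_q/\lambda^2$. The Byzantine machine knows the data, so it can compute all the endpoints and play that strategy. Finally,
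$$\frac{\sqrt N\,\tau_q}{\lambda^2}=\lambda^{-10}\,\frac p{\sqrt N}\Big(\frac np\Big)^{2^{-q}}.\qquad∎$$
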